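# ON OPTIMAL MATCHING OF SEVERAL GAUSSIAN SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\geqslant3$, and take $k$ independent samples of $n$ standard Gaussian points in $\mathbb R^d$. Split them into $n$ groups, each with one point from every sample, so as to minimize the empirical variance $V_2$ of the group sums. We show that if $d\geqslant3$, then with probability tending to one as $n\to\infty$,
$$1-o(1)\leqslant\frac{V_2}{kd\,(1-\frac1k)^{k-1}\,(e/n)^{2(k-1)/d}}\leqslant1+Ce^{-ck},$$
where $C,c>0$ depend only on $d$. For $d=2$ the order is obtained up to a factor $(\log n)^2$, and for $d=1$ up to a factor of about $n$. When the sums are measured from the origin, the expected quadratic cost is of order $n^{-\min(1,\,2(k-1)/d)}$ in every dimension. The proof applies the Mehler kernel on the space of configurations and rests on an estimate for the zeta function of a random regular graph.

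*Key words and phrases:* optimal matching, multi-index assignment, joint mixability, Mehler kernel, Ihara zeta function, Gaussian sample.

## §1. Introduction

Let $X_i^j$, $1\leqslant i\leqslant n$, $1\leqslant j\leqslant k$, be independent standard Gaussian vectors in $\mathbb R^d$, viewed as $k$ samples of size $n$. A *matching* $M$ is a partition of the indices into $n$ blocks, each containing one index from every sample. Denote by $S_b$ the sum of the points in the block $b$, and consider
$$Q=\min_M\frac1n\sum_{b\in M}|S_b|^2.\tag{1}$$

When $k=2$, a change of sign in one sample turns (1) into the matching problem of Ajtai, Komlós and Tusnády [1], for Gaussian points. M. Ledoux [13] studied it by adapting the transportation method of [2] to the Mehler kernel. He obtained $\mathbb E(Q)=O((\log n)^2/n)$ in the plane, and M. Talagrand [20] proved this order to be exact. When $d\geqslant3$, the cost with exponent $1\leqslant p<d$ is of order $n^{-p/d}$ [14]; see [6] for larger exponents. In all these results, the scale is set by the distance $n^{-1/d}$ between neighbouring points, or by fluctuations at larger distances.

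For $k\geqslant3$, (1) is a random instance of numerical $k$-dimensional matching, which is NP-hard. Such problems arise in scheduling [7], in joint mixability [21], and in multi-marginal transport with repulsive harmonic cost [9]. The average $\bar S$ of the block sums does not depend on $M$, so the quantity which is really optimized is
$$V_p=\min_M\frac1n\sum_{b\in M}|S_b-\bar S|^p,\tag{2}$$
and $Q=|\bar S|^2+V_2$.

One can couple $k$ standard Gaussian vectors so that their sum vanishes. Matching each sample separately to $n$ copies of this coupling gives sums of size $n^{-1/d}$ when $d\geqslant3$. But there are $(n!)^{k-1}$ matchings, and counting only rules out sums below the much smaller scale $n^{-(k-1)/d}$.

If the $n^k$ possible blocks carry *independent* exponential costs, counting gives the right order. This was studied by the cavity method in [16] and proved by Frankston, Kahn, Narayanan and Park [10], whose argument repeatedly adds fresh independent blocks. In (2), all the costs are determined by $kn$ points, and that device is not available. In the related problem of partitioning random subsets of a group of order $N$ into zero-sum triples, the theorem of [18] assumes a density at least $N^{-c}$ for a small $c$, far from the counting bound.

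We prove that the counting bound is attained by Gaussian samples of dimension at least three. Throughout, $k$, $d$ and $p$ are fixed, and "w.h.p." means with probability tending to one as $n\to\infty$. Set
$$v_n=kd\Big(1-\frac1k\Big)^{k-1}\Big(\frac en\Big)^{2(k-1)/d}.$$

**Theorem 1.** *Let $k\geqslant3$ and $d\geqslant3$. There are $C,c>0$ depending only on $d$ such that, for every $\varepsilon>0$, w.h.p.*
$$(1-\varepsilon)\,v_n\leqslant V_2\leqslant\big(1+Ce^{-ck}\big)\,v_n.\tag{3}$$
*Moreover, for every $1\leqslant p<d$ there is $C'=C'(k,d,p)$ such that w.h.p.*
$$\frac1{C'}\,n^{-(k-1)p/d}\leqslant V_p\leqslant C'\,n^{-(k-1)p/d}.\tag{4}$$

Thus every additional sample improves the accuracy by a full factor $n^{-1/d}$, and the leading constant is identified up to a relative error exponentially small in $k$. In low dimension our bounds do not match.

**Theorem 2.** *Let $k\geqslant3$ and $d\in\{1,2\}$. The lower bound in* (3) *still holds and, for any sequence $\omega_n\to\infty$, w.h.p.*
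$$V_2\leqslant\begin{cases}C(k)\,(\log n)^2\,n^{-(k-1)}&\text{if } d=2,\\ \omega_n\,n^{-(2k-3)}&\text{if } d=1.\end{cases}$$

We conjecture that $v_n$ is the true order in these cases too. The gaps do not affect the original problem (1), whose order is settled in all dimensions.

**Corollary 3.** *For every $k\geqslant3$ and $d\geqslant1$, $\mathbb E(Q)$ is of order $n^{-\min(1,\,2(k-1)/d)}$. If $d<2(k-1)$, then $n\,\mathbb E(Q)\to kd$ and $nQ$ converges in law to $k\chi^2_d$.*

The critical dimension therefore moves from $2$ to $2(k-1)$, and it carries no logarithm. Three planar samples cost asymptotically $6/n$, against order $(\log n)^2/n$ for two.

As in [13], we regularize by the Mehler kernel and then bound a transportation cost. We do so, however, on the space $\mathbb R^{knd}$ of configurations, starting from the law of an array which hides an exact solution. For two Gaussian laws with hidden matchings, the scalar product of the densities is a power of the Ihara zeta function of a $k$-regular bipartite graph. This function has one pole at the relevant point for each connected component. When $k\geqslant3$ the graph is nearly always connected, and its single pole is removed by centering.

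Several ingredients are borrowed. Planting is used for independent costs in [17], and combining a large second moment with concentration goes back to [11]. The control of the Ornstein–Uhlenbeck flow by entropy is that of [19]. For $k=2$, the second moment is that of the broken sample problem [3]. The contiguity step is an analogue of small subgraph conditioning [12].

Section 2 contains the transportation bound. Section 3 reduces the second moment to an estimate on random graphs, proved in Section 4. Section 5 establishes contiguity, and Section 6 sharpens the entropy bound. The results are assembled in Section 7.

## §2. Transportation bounds

Write $q=k-1$. Unless stated otherwise, constants $C$ may depend on the fixed parameters but not on $n$. Let $I$ be the set of the $kn$ indices and $\gamma$ the standard Gaussian measure on $(\mathbb R^d)^I$. Matrices indexed by $I$ act on each of the $d$ coordinates separately.

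Let $E\subset\mathbb R^I$ consist of the vectors with zero sum over each sample, and let $\Pi$ be the orthogonal projection onto $E$. Let $R_M$ be the projection which averages over the blocks of $M$. It commutes with $\Pi$, and $\Pi R_MX$ equals $(S_b-\bar S)/k$ on the block $b$. With $\|x\|_p^p=\sum_{a\in I}|x_a|^p$, define
$$F_p(x)=\min_M\|\Pi R_Mx\|_p,\qquad\text{so that}\qquad V_p=\frac{k^{p-1}}n\,F_p(X)^p.\tag{5}$$
The function $F_p$ is $2$-Lipschitz for $\|\cdot\|_p$, and $F_2$ is $1$-Lipschitz.

The matrix $A_M=(\mathrm{Id}-kR_M)/q$ has entries $-1/q$ between distinct indices of a block, and zero elsewhere. Its eigenvalues are $-1$ and $1/q$. The *planted law* $\nu$ is the average over $M$ of the centered Gaussian measures with covariance $\mathrm{Id}+A_M\Pi$. Clearly $F_p=0$ $\nu$-almost surely.

For $Y$ of law $\nu$ and an independent $Z$ of law $\gamma$, set
$$Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,Z.$$
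Denote by $\nu_t=f_t\gamma$ the law of $Y_t$, and by $(P_t)$ the Ornstein–Uhlenbeck semigroup. If $Y$ has another law $\nu'$, we write $\nu'_t=f'_t\gamma$.

**Lemma 4.** *Let $p=2$ and $\alpha=\frac12$, or $p>2$ and $0<\alpha<\frac1p$. Let $0<\eta<1$, let $\nu'\leqslant\nu/\eta$ be a probability measure, and set $H(t)=\int f'_t\log f'_t\,d\gamma$. Then for $0<2s\leqslant\eta$,*
$$\int F_p\,d\nu'_{2s}\leqslant\int F_p\,d\nu'_s+C\,n^{1/p}\sqrt s\,\Big(\frac{H(s)}n\Big)^\alpha.$$
*The constant $C$ does not depend on $\eta$, and $C=1$ if $p=2$.*

*Proof.* Let $v=\nabla\log f'_t$ and $J(t)=\int\|v\|_2^2\,d\nu'_t=-H'(t)$. Integration by parts gives
$$\frac d{dt}\int F_p\,d\nu'_t=-\int\nabla F_p\cdot v\,d\nu'_t.$$
For $p=2$ this is at most $\sqrt{J(t)}$. The claim follows by Cauchy–Schwarz, since $\int_s^{2s}J\,dt\leqslant H(s)$.

For $p>2$, choose $p'>p$ with $p\alpha=(p'-p)/(p'-2)$. Differentiating the Mehler kernel yields
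$$v(Y_t)=\mathbb E\Big(e^{-t}Y-\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,Z\ \Big|\ Y_t\Big).$$
Hence $\int\|\sqrt t\,v\|_{p'}^{p'}d\nu'_t\leqslant Cn(1+t^{p'/2}/\eta)\leqslant Cn$ for $t\leqslant\eta$. Hölder's inequality between the exponents $2$ and $p'$ gives
$$\int\|v\|_p\,d\nu'_t\leqslant Cn^{1/p}\,t^{-1/2}\big(tJ(t)/n\big)^\alpha.$$
Integrate over $[s,2s]$ and use Jensen's inequality. □

We shall start the flow at the time $t_*$ for which $r_*=e^{-2t_*}$ solves
$$(1-r_*)(1+r_*/q)^q=(e/n)^{2q/d}.\tag{6}$$
Setting $\sigma^2=1-r_*$, we have $\sigma^2\sim2t_*\sim v_n/(kd)$.

## §3. The second moment

Put $r=e^{-2t}$ and $m_n(t)=\int f_t^2\,d\gamma$. Consider two centered Gaussian laws with covariances $\mathrm{Id}+A$ and $\mathrm{Id}+A'$, where $\|A\|,\|A'\|<1$. A Gaussian integration shows that their densities relative to the standard law have scalar product $\det(\mathrm{Id}-AA')^{-1/2}$. Therefore
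$$m_n(t)=\mathbb E\big(D_G(r)^{-d/2}\big),\qquad D_G(r)=\det\big((\mathrm{Id}-r^2N)|_E\big),\quad N=A_MA_{M'},\tag{7}$$
for independent uniform matchings $M,M'$.

Here $G$ is the bipartite multigraph whose vertices are the blocks of $M$ and of $M'$. Each index gives an edge between the two blocks containing it, coloured by its sample. With randomly labelled vertices, $G$ is the union of $k$ independent uniform perfect matchings between two sets of size $n$. We call $n$ the *size* of $G$.

The main estimate says that, on connected graphs, nothing blows up as $r\to1$.

**Proposition 5.** *Let $\varphi_n(r)=\mathbb E\big(D_G(r)^{-d/2}\,\mathbb 1_{\{G\text{ connected}\}}\big)$. Uniformly in $\frac12\leqslant r'\leqslant r<1$,*
$$\varphi_n(r)\leqslant C,\qquad\varphi_n(r)\leqslant\varphi_n(r')+C(1-r')+o(1).$$

We first deduce bounds on $m_n$. On $E^\perp$, the matrix $N$ has the eigenvalue $1$ once and $q^{-2}$ with multiplicity $q$. Thus
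$$\det(\mathrm{Id}-r^2N)^{-d/2}=z\,D_G(r)^{-d/2},\qquad z=\big((1-r^2)(1-r^2/q^2)^q\big)^{-d/2}.$$
The left-hand side is multiplicative over connected components. Choosing the vertices of the components on both sides, and requiring each colour to respect them, gives
$$m_n(t)=\sum_{c\geqslant1}\frac{z^{c-1}}{c!}\sum_{n_1+\dots+n_c=n}\Big(\frac{n_1!\cdots n_c!}{n!}\Big)^{k-2}\prod_{i=1}^c\varphi_{n_i}(r),\tag{8}$$
where all $n_i\geqslant1$.

At the price of a factor $c$, assume that $n_1$ is the largest part. Using
$$(n-h)!/n!\leqslant(e/n)^h,\qquad0\leqslant h\leqslant n,\tag{9}$$
we obtain, for $t\leqslant\frac14$,
$$\varphi_n(r)\leqslant m_n(t)\leqslant\varphi_n(r)+C\big(e^{z\beta_n}-1\big),\qquad\beta_n=\sum_{1\leqslant j\leqslant n/2}\varphi_j(r)\big(j!\,(e/n)^j\big)^{k-2}.\tag{10}$$
Since $\varphi_1=1$, the first term of $\beta_n$ is $(e/n)^{k-2}$. Since $j!(e/n)^j\leqslant e\sqrt j\,(j/n)^j$, the other terms sum to $O(n^{-2(k-2)})$. Moreover $z\leqslant t^{-d/2}$, and $(e/n)^q\leqslant(2et_*)^{d/2}$ by (6). For large $n$ and $t\leqslant\frac14$, it follows that
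$$z\beta_n\leqslant n\,(2et_*/t)^{d/2},\qquad\log m_n(t)\leqslant n\,(2et_*/t)^{d/2}+C.\tag{11}$$

## §4. The zeta function of a random graph

This section proves Proposition 5. Let $s_1\geqslant\dots\geqslant s_{n-1}$ be the singular values, on vectors of mean zero, of the biadjacency matrix of $G$ divided by $k$. With $u=r/q$, the Ihara–Bass formula [4] reads
$$D_G(r)=(1-u^2)^{(k-2)(n-1)}\prod_{i=1}^{n-1}\big((1+qu^2)^2-k^2u^2s_i^2\big).\tag{12}$$
To check it directly, decompose $E$ into $n-1$ planes, on which $R_M$ and $R_{M'}$ are rank one projections making an angle of cosine $s_i$, and a subspace on which both vanish. On the $i$-th plane, $q^2N$ has determinant $q^2$ and trace $k^2s_i^2-2q$. In particular, the two eigenvalues of $N$ there have modulus at most $\max(1/q,s_i^2)$.

The Laplacian $L_G$ has eigenvalues $0$, $2k$ and $k(1\pm s_i)$. So (12) can be written
$$D_G(r)=\big(u^2(1-u^2)^{k-2}\big)^{n-1}\,\frac{\det(L_G+\theta)}{\theta(\theta+2k)},\qquad\theta=\frac{(1-u)(1-r)}u.\tag{13}$$
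For $\frac12\leqslant r<1$ we have $0<\theta\leqslant2q$.

We also use the expansion
$$-\log D_G(r)=\sum_{\ell\geqslant1}\frac{r^{2\ell}}\ell\,\tau_\ell,\qquad\tau_\ell=\operatorname{tr}(N|_E)^\ell\leqslant T_\ell-1,\tag{14}$$
where $T_\ell=\operatorname{tr}N^\ell$. The variable $T_\ell$ counts, with weight $q^{-2\ell}$ each, the closed, cyclically non-backtracking walks of length $2\ell$ starting on the left side.

**Lemma 6.** *For fixed $\ell$ and $b>0$, $\sup_n\mathbb E(e^{bT_\ell})<\infty$. For large $n$ and $\ell\leqslant(\log n)^2$,*
$$\mathbb E(T_\ell)\leqslant1+Cq^{-\ell}+C\ell^4/n.$$

*Proof.* Let $\kappa_\ell$ be the largest number of vertex-disjoint cycles of length at most $2\ell$, double edges included. Every walk counted by $T_\ell$ meets a maximal family of such cycles, so $T_\ell\leqslant C_\ell\kappa_\ell$. By (9), $h$ given coloured edges are present with probability at most $(e/n)^h$. Hence $\mathbb P(\kappa_\ell\geqslant j)\leqslant C_\ell^j/j!$, which proves the first claim.

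For the second we follow [5]. Fix a starting vertex and one of the $q^{2\ell}+q$ cyclic colour words with distinct consecutive letters. Reveal edges as the walk needs them. With probability $1-O(\ell^4/n^2)$, at most one new edge lands on a previously visited vertex. A closed walk with only one such edge goes round a simple cycle, whose length $h$ divides $2\ell$ and is a period of the word. For given $h$, this has probability at most $1/(n-2\ell)$. At most $Cq^h$ words have period $h$, and either $h=2\ell$ or $h\leqslant\ell$. Summing over vertices, words and $h$ concludes the proof. □

Given $g>0$, call $G$ *good* if the second smallest eigenvalue of $L_G$ is at least $g$. Set $W=\sum_\ell\tau_\ell^+$. By (14), for $r'\leqslant r$,
$$-\log D_G(r)\leqslant W,\qquad\log D_G(r')-\log D_G(r)\leqslant2(1-r')W.\tag{15}$$

**Lemma 7.** *For $g,b>0$ there is $C$ such that, for every $n$ and every set $\Gamma$ of coloured edges which $G$ can contain,*
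$$\mathbb E\big(e^{bW}\mathbb 1_{\rm good}\mid\Gamma\subset G\big)\leqslant C^{1+|\Gamma|}.$$

*Proof.* On a good graph, $\|N|_E\|\leqslant\rho$ for some $\rho=\rho(k,g)<1$. Indeed, $A_M$ nearly preserves the norm of a vector only if that vector is close to the range of $R_M$. So if $x\in E$ is a unit vector with $|A_MA_{M'}x|$ close to $1$, then $|R_MR_{M'}x|$ is close to $1$. But the latter is at most $s_1\leqslant1-g/k$.

Consequently $|\tau_\ell|\leqslant kn\rho^\ell$. We may assume $n$ large and discard the terms $\ell>(\log n)^2$ of $W$. By Jensen's inequality with weights proportional to $\ell^{-2}$, it suffices to prove, for every $b$ and uniformly in $\ell\leqslant(\log n)^2$, that
$$\mathbb E\big(e^{b\ell^2(T_\ell-1)}\mathbb 1_{\rm good}\mid\Gamma\subset G\big)\leqslant C^{1+|\Gamma|}.\tag{16}$$

We use a switching coupling, in the spirit of [8]. Insert the edges of $\Gamma$ one at a time, by transpositions, into an unconditioned graph $G^\circ$. The resulting graph has the conditional law, and has at most $2|\Gamma|$ edges outside $G^\circ$.

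On a good graph, the diagonal entries of $N^\ell$ are at most $\delta_\ell=\rho^\ell+1/n$. The walks using a given edge therefore contribute at most $2\ell\delta_\ell$ to $T_\ell$, and
$$T_\ell(G)\,\mathbb 1_{\rm good}\leqslant T_\ell(G^\circ)+4\ell\delta_\ell|\Gamma|.\tag{17}$$
For bounded $\ell$, (16) follows from (17) and Lemma 6.

In general, expand the first $j$ factors of $T_\ell^{j+1}$ as sums over walks. Apply (17) to the last factor, with the edges of these $j$ walks added to $\Gamma$. By induction,
$$\mathbb E\big(T_\ell^j\,\mathbb 1_{\rm good}\mid\Gamma\subset G\big)\leqslant\prod_{i=0}^{j-1}(A+iB),\qquad A=\mathbb E(T_\ell)+4\ell\delta_\ell|\Gamma|,\quad B=8\ell^2\delta_\ell,\tag{18}$$
provided that the indicator can be kept through the induction. We justify this by the following more precise form of the argument.

Call a graph, not necessarily regular, *light* if the walks using any given edge have total weight at most $2\ell\delta_\ell$. Good graphs are light, and so are their subgraphs. Fix $\Gamma$. Let $T^*(G)$ be the largest value of $T_\ell$ over the light subgraphs of $G$, and let $G^*$ be a maximizer. Then $T^*=T_\ell$ on good graphs. Deleting an edge lowers $T^*$ by at most $2\ell\delta_\ell$, and $T^*$ is monotone. Hence, in the switching coupling,
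$$T^*(G)\leqslant T^*(G^\circ)+4\ell\delta_\ell|\Gamma|$$
holds without any restriction. Now $T^*\leqslant T_\ell$. Expanding $T_\ell$ as a sum over walks, and conditioning on the at most $2\ell$ edges of each walk, gives under the unconditioned law
$$\mathbb E\big(T^*e^{xT^*}\big)\leqslant\mathbb E(T_\ell)\,e^{xB}\,\mathbb E\big(e^{xT^*}\big),\qquad x\geqslant0.$$
This differential inequality replaces (18), which we shall not use. Integrating it, and then conditioning on $\Gamma$, we get for $xB\leqslant1$
$$\mathbb E\big(e^{xT_\ell}\mathbb 1_{\rm good}\mid\Gamma\subset G\big)\leqslant\exp\big(x(1+xB)\,\mathbb E(T_\ell)+4x\ell\delta_\ell|\Gamma|\big).$$
Take $x=b\ell^2$. The condition $xB\leqslant1$ holds once $\ell$ and $n$ exceed a constant. Both $\ell^6\delta_\ell$ and $\ell^2(\mathbb E(T_\ell)-1)^+$ are bounded for $\ell\leqslant(\log n)^2$. This proves (16). □

It remains to treat connected graphs which expand poorly. We need the usual count of sets with small edge boundary $\partial U$.

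**Lemma 8.** *There is $\kappa=\kappa(k)>0$ such that, for $1\leqslant m\leqslant n$,*
$$\sum_{|U|=m}\mathbb P\big(|\partial U|\leqslant\kappa m\big)\leqslant\Big(\frac m{2n}\Big)^{m/4}.$$

*Proof.* Such a set contains at least $i=\lceil(1-\kappa)m/2\rceil$ edges of each colour. Thus $h=m-2i$ lies in $[0,\kappa m]$. There are at most $\binom ni^2\binom{2n}h$ eligible sets, and each colour meets the requirement with probability at most $\binom mh/\binom ni$. Since $k\geqslant3$, the sum is at most
$$\binom ni^{-1}\binom{2n}h^{k+1}\leqslant\Big(\frac m{2n}\Big)^{(1-\kappa)m/2}\Big(\frac{2en}{\kappa m}\Big)^{(k+1)\kappa m}.$$
As $2n/m\geqslant2$, a small enough $\kappa$ gives the claim. □

*Proof of Proposition 5.* Let $G$ be connected. Among the vertex sets with $|U|\leqslant n$ and $|\partial U|\leqslant\kappa|U|$, choose one of largest cardinality $m$, possibly empty. Let $\delta>0$ be a small constant.

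*The range $m\leqslant\delta n$.* Let $K=G-U$. By maximality, every nonempty set $U'$ of at most $n-m$ vertices of $K$ has more than $\kappa|U'|$ boundary edges in $K$. A set of size between $n-m$ and $n-m/2$ has at least $\kappa(n-m)-km/2\geqslant\kappa n/2$ of them. By Cheeger's inequality, $L_K$ has a spectral gap bounded below in terms of $k$ only.

Complete $K$ to a graph $G'$ as follows. Add vertices to its smaller side until the sides are equal. Then, for each colour, match the vertices lacking that colour by a fixed rule. The set $\Gamma$ of new edges has at most $km$ elements, and every new vertex is adjacent to $K$. The Poincaré inequality of $K$ therefore extends to $G'$, which is good for some $g=g(k)$. We fix this $g$. If $m=0$, then $G=G'$ is good.

Next we compare determinants. By the matrix-forest theorem, $\det(L+\theta)$ is the sum, over rooted spanning forests, of $\theta$ to the number of trees. Since $G$ is connected, the vertices of $U$ can be attached to $K$ along a fixed forest. Hence $\det(L_G+\theta)\geqslant\det(L_K+\theta)$.

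On the other hand, $G'$ is obtained from $K$ by adding at most $m$ pendant vertices and then at most $km$ edges. A pendant vertex multiplies $\det(L+\theta)$ by at most $2+\theta$. An edge multiplies it by at most one plus the effective resistance between its ends, which is bounded thanks to the gap of $K$. By (13),
$$D_G(r)^{-d/2}\leqslant C^m\,D_{G'}(r)^{-d/2}.$$

For a *fixed* set $U$, condition on the edges meeting $U$. This determines $\partial U$ and $\Gamma$, and $G'$ is then a random graph of our model conditioned to contain $\Gamma$. By (15) and Lemmas 7 and 8, the graphs with $1\leqslant m\leqslant\delta n$ contribute to $\varphi_n(r)$ at most
$$\sum_{1\leqslant m\leqslant\delta n}C^m\Big(\frac m{2n}\Big)^{m/4}.$$
Here $C$ does not depend on $\delta$. We fix $\delta$ so small that this sum is $o(1)$.

*The range $m>\delta n$.* By Lemma 8 this event has probability at most $C2^{-\delta n/4}$, so a rough bound in the manner of [15] will do. A connected graph of bounded degree on $2n$ vertices can be cut into at most $i$ connected pieces of size at most $Cn/i$. Each piece has spectral gap at least the inverse square of its size. Thus $1-s_i\geqslant c(i/n)^2$, and
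$$|\tau_\ell|\leqslant knq^{-\ell}+2\sum_is_i^{2\ell}\leqslant\frac{Cn}{\sqrt\ell}.$$
For every $\ell_0$, (14) now gives $-\log D_G(r)\leqslant\sum_{\ell\leqslant\ell_0}T_\ell+Cn/\sqrt{\ell_0}$. Take $\ell_0$ a large constant. By Lemma 6 and Hölder's inequality, this range contributes $o(1)$ as well.

We have shown that $\varphi_n(r)=\mathbb E(D_G(r)^{-d/2}\mathbb 1_{\rm good})+o(1)$, uniformly in $r$. By (15),
$$D_G(r)^{-d/2}\leqslant e^{dW/2},\qquad D_G(r)^{-d/2}-D_G(r')^{-d/2}\leqslant d(1-r')\,We^{dW/2}.$$
Both assertions follow for large $n$ from Lemma 7 with $\Gamma=\varnothing$. For each fixed $n$, $\varphi_n$ is bounded by (12), since $s_1<1$ on connected graphs. □

## §5. Contiguity

The flow cannot be followed all the way to equilibrium, as this would cost too much. The next statement allows us to stop early.

**Proposition 9.** *Let $t_n\to0$ and $n(t_*/t_n)^{d/2}\to0$. If $\nu_{t_n}(B_n)\to0$ for some Borel sets $B_n$, then $\gamma(B_n)\to0$.*

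*Proof.* By (10), (11) and Proposition 5, the densities $f_{t_n}$ are bounded in $L^2(\gamma)$. Furthermore, for each integer $j\geqslant8$,
$$m_n(t_n)-m_n(t_n+1/j)\leqslant C/j+o(1).$$
The operator $P_{1/j}$ multiplies Hermite components of degree above $j$ by at most $1/e$. So the projection $f_{n,j}$ of $f_{t_n}$ onto the polynomials of degree at most $j$ satisfies
$$\|f_{t_n}-f_{n,j}\|^2_{L^2(\gamma)}\leqslant C/j+o(1).\tag{19}$$

Let $h_\lambda$, $\lambda\in\mathbb N^d\setminus\{0\}$, be the orthonormal Hermite polynomials on $\mathbb R^d$. Consider the family of statistics
$$\Xi_n=\Big(n^{-1/2}\sum_{i=1}^nh_\lambda(x_i^l)\Big)_{\lambda\neq0,\ 1\leqslant l\leqslant k}.$$
Under $\gamma$ it converges in law, with all joint moments, to a family $\Xi$ of independent standard normal variables.

The polynomial $f_{n,j}$ is invariant under permutations within each sample. Power sums generate such polynomials, so $f_{n,j}$ is a polynomial of degree at most $j$ in the coordinates of $\Xi_n$ with $|\lambda|\leqslant j$. Its coefficients are bounded in $n$, because the Gram matrix of the corresponding monomials has a nonsingular limit.

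Pass to a subsequence along which these coefficients converge for every $j$, and $(\Xi_n,f_{t_n})$ converges in law under $\gamma$ to some $(\Xi,f)$. By (19), $f$ is an $L^2$ limit of polynomials in $\Xi$, hence a function of $\Xi$. By uniform integrability, it is the density, relative to the law of $\Xi$, of the limit law of $\Xi_n$ under $\nu_{t_n}$.

This limit law is explicit. An array of law $\nu_{t_n}$ is obtained from $n$ independent blocks, with covariance $\mathrm{Id}+e^{-2t_n}A_M$, by resampling the $k$ sample means independently. The coordinates with $|\lambda|=1$ are thus standard normal and independent of the blocks. The resampling translates each sample by $O_{\mathbb P}(n^{-1/2})$. By Taylor's formula, it changes each coordinate with $|\lambda|\geqslant2$ by $O_{\mathbb P}(n^{-1/2})$.

By the central limit theorem, the limit is a product over $\lambda$ of centered Gaussian laws on $\mathbb R^k$. For $|\lambda|\geqslant2$, the covariance has diagonal entries $1$ and off-diagonal entries $(-1/q)^{|\lambda|}$. Since $q\geqslant2$, these matrices are nonsingular and $\sum_\lambda q^{-2|\lambda|}<\infty$. By Kakutani's theorem, the product is equivalent to the law of $\Xi$. Hence $f>0$ almost surely.

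Finally, $\gamma(B_n)\leqslant\gamma(f_{t_n}\leqslant\varepsilon)+\nu_{t_n}(B_n)/\varepsilon$. Let $n\to\infty$ along the subsequence, and then $\varepsilon\to0$. Every subsequence has a further subsequence of this kind, so the proof is complete. □

## §6. The entropy at the critical time

The bound (11) suffices for the order of $V_p$. The constant in (3) requires a truncation at time $t_*$. Put $a=2d+3$ and $\varepsilon_k=3a\,e^{-q/(4a)}$.

**Lemma 10.** *Fix $0<\eta<1$. For large $n$, every probability measure $\nu'\leqslant\nu/\eta$ satisfies $H(t_*)\leqslant\varepsilon_kn$.*

*Proof.* Write $r=r_*$. Let $\tilde f$ be the density of the average of the Gaussian laws with covariance $\mathrm{Id}+rA_M$, without the projection $\Pi$. Then
$$\tilde f(x)=(n!)^{-q}\sum_{M'}\prod_{b\in M'}w(x_b),$$
where $w$ is the density of one block, and $w^2$ has Gaussian integral $z$.

Let $\tilde Y$ have law $\tilde f\gamma$. By symmetry we may fix its hidden matching $M$. By (6), for $b\in M$,
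$$\log w(\tilde Y_b)=q\log(n/e)+\xi_b,$$
where the $\xi_b$ are independent copies of $\frac r2(\chi^2_{qd}/q-\chi^2_d)$, the two chi-square variables being independent. Thus $\mathbb E(\xi_b)=0$ and $\mathbb E(e^{|\xi_b|/2})\leqslant2^d$.

Let $\Omega$ be the event that, for all $J\subset M$,
$$\sum_{b\in J}\xi_b\leqslant(a-1)\log\binom n{|J|}+n^{2/3}.$$
It holds w.h.p. For $|J|\leqslant n/2$, a union bound controls $\sum_J|\xi_b|$, since $\binom n{|J|}\geqslant2^{|J|}$. For larger $J$, pass to the complement and use $\sum_M\xi_b=O_{\mathbb P}(\sqrt n)$.

Group the terms of $\tilde f(\tilde Y)$ according to $J=M\cap M'$, and put $i=n-|J|$. The sum, over these $M'$, of the products over $M'\setminus J$ has expectation $(i!)^q\,\tilde m_i$. Here $\tilde m_i$ is the expectation of $\det(\mathrm{Id}-r^2N)^{-d/2}$ over graphs of size $i$, restricted to those with no component of size one.

By Cauchy–Schwarz, $\tilde m_i\leqslant z^i$. The proof of (10), without the term $j=1$ of $\beta_i$, gives $\tilde m_i\leqslant Cz\exp(Cz\,i^{-2(k-2)})$. We have $z\leqslant Cn^q$. Using the first bound for $i\leqslant n^{2/3}$ and the second otherwise, we get $\tilde m_i\leqslant e^{o(n)}$ uniformly in $i$. By Stirling's formula,
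$$\mathbb E\big(\tilde f(\tilde Y)\mathbb 1_\Omega\big)\leqslant e^{o(n)}\sum_{j=0}^n\binom nj^a\Big(\frac{(n-j)!}{n!}\Big(\frac ne\Big)^j\Big)^q\leqslant e^{n\max\psi+o(n)},$$
where
$$\psi(x)=-ax\log x+(q-a)(1-x)\log(1-x),\qquad0\leqslant x\leqslant1.$$
If $q\geqslant2a$, then $\psi\leqslant0$ on $[\frac12,1]$, while $\psi(x)\leqslant-ax\log x-qx/4\leqslant ae^{-q/(4a)}$ on $[0,\frac12]$. If $q<2a$, then $\psi\leqslant a\log2$. In both cases $\max\psi\leqslant\varepsilon_k/2$.

The function $f=f_{t_*}$ depends only on $\Pi x$, so $f(\tilde Y)$ has the law of $f$ under $\nu_{t_*}$. Also $\mathbb E\big(f(\tilde Y)/\tilde f(\tilde Y)\big)=1$. Two applications of Markov's inequality yield $\nu_{t_*}(\log f>\frac23\varepsilon_kn)\to0$.

Moreover, $(\log f)^+/n$ is bounded in $L^2(\nu_{t_*})$, by (11) and the inequality $\nu_{t_*}(f>e^sm_n(t_*))\leqslant e^{-s}$. Since $f'_{t_*}\leqslant f/\eta$,
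$$H(t_*)\leqslant\log\frac1\eta+\frac23\varepsilon_kn+\frac1\eta\int\Big(\log f-\frac23\varepsilon_kn\Big)^+d\nu_{t_*}=\frac23\varepsilon_kn+o(n).\qquad\square$$

## §7. Application to the matching problem

*Proof of the lower bounds in Theorems 1 and 2.* Let $\mathsf n=(n-1)d$. For fixed $M$, the variables $\|\Pi R_MX\|_2^2$ and $\|\Pi(\mathrm{Id}-R_M)X\|_2^2$ are independent chi-square variables with $\mathsf n$ and $q\mathsf n$ degrees of freedom. Their sum does not depend on $M$, and equals $(k+o(1))\mathsf n$ w.h.p.

On this event, $V_2\leqslant(1-\varepsilon)v_n$ requires a matching for which the second variable is at least $(k-o(1))\mathsf n$ and the first is at most $s\mathsf n$, where
$$s=(1-\varepsilon+o(1))(q/k)^q(e/n)^{2q/d}.$$
By Chernoff's bounds, a given matching does so with probability at most
$$(es)^{\mathsf n/2}\big((k/q)^qe^{-1+o(1)}\big)^{\mathsf n/2}=(1-\varepsilon+o(1))^{\mathsf n/2}(e/n)^{q(n-1)}.$$
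A union bound over the $(n!)^q$ matchings proves the lower bound in (3), in every dimension.

For (4), it is enough to take $p=1$. For fixed $M$, the mean $\bar S$ is independent of the differences $S_b-\bar S$, and $\mathbb P(|\bar S|\leqslant s)\geqslant cs^d$ for $s\leqslant1$. Therefore
$$cs^d\,\mathbb P\Big(\sum_b|S_b-\bar S|\leqslant ns\Big)\leqslant\mathbb P\Big(\sum_b|S_b|\leqslant2ns\Big)\leqslant e^{2n}\big(\mathbb E\,e^{-|S_b|/s}\big)^n\leqslant(Cs^d)^n.$$
Choose $s$ a small multiple of $n^{-q/d}$ and sum over $M$. □

*Proof of the upper bounds.* By Jensen's inequality we may assume $p\geqslant2$. Take $\alpha=\frac12$ if $p=2$, and $\alpha\in(\frac1d,\frac1p)$ if $2<p<d$. Let $\omega=\omega(n)\to\infty$ slowly, with $\omega^2\leqslant\log n$. Choose $t_n=2^{i_n}t_*$ within a factor $2$ of $(n\omega)^{2/d}t_*$. Since $k\geqslant3$, Proposition 9 applies to $t_n$.

Fix $\eta$ and a probability measure $\nu'\leqslant\nu/\eta$. Keeping a matching which is exact for $Y$ shows that
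$$\int F_p\,d\nu'_{t_*}\leqslant Cn^{1/p}\sigma,\qquad\int F_2\,d\nu'_{t_*}\leqslant\sigma\sqrt{nd}.\tag{20}$$
By Jensen's inequality and (11), for $n$ large depending on $\eta$, and $i\leqslant i_n$,
$$H(2^it_*)\leqslant\log\big(\eta^{-2}m_n(2^it_*)\big)\leqslant(2e)^{d/2}\,2^{-id/2}\,n+\omega.\tag{21}$$
Summing Lemma 4 over $0\leqslant i<i_n$ gives $\int P_{t_n}F_p\,d\nu'\leqslant b_n$, where
$$b_n=Cn^{1/p}\sqrt{t_*}\,\Big(\sum_{0\leqslant i<i_n}2^{i(1-\alpha d)/2}+\omega^2n^{1/d-\alpha}\Big)\tag{22}$$
does not depend on $\eta$.

It follows that $\nu(P_{t_n}F_p>b_n)<\eta$ for large $n$, since otherwise we could take for $\nu'$ the law $\nu$ conditioned on this event. Hence this probability tends to zero. By the Gaussian Poincaré inequality, the conditional variance of $F_p(Y_{t_n})$ given $Y$ is at most $8t_n$. So
$$F_p\leqslant b_n+\omega\sqrt{t_n}$$
w.h.p. under $\nu_{t_n}$, and then under $\gamma$ by Proposition 9. As $\alpha\leqslant1/p$, the term $\omega\sqrt{t_n}$ is absorbed by the last term of (22).

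If $d\geqslant3$, then $\alpha d>1$ and the parenthesis in (22) is bounded. With (5), this proves (4). For $p=2$, the parenthesis is $O(\log n)$ if $d=2$, and $O(\omega^2\sqrt n)$ if $d=1$. This proves Theorem 2.

For (3), let $p=2$ and $d\geqslant3$. Since $H$ is non-increasing, Lemma 10 may be used together with (21). We can then replace $b_n$ by
$$\sigma\sqrt{nd}+\sqrt{nt_*}\,\sum_{i\geqslant0}2^{i/2}\min\big(\varepsilon_k,(2e)^{d/2}2^{-id/2}\big)^{1/2}+C\sqrt{\omega t_n}.$$
The series is at most $C_d\,\varepsilon_k^{1/2-1/d}$, with $C_d$ depending only on $d$. Also $t_*\leqslant\sigma^2$ for large $n$, and $\omega\sqrt{t_n}=o(\sigma\sqrt n)$. Hence w.h.p.
$$V_2=\frac kn\,F_2(X)^2\leqslant kd\,\sigma^2\big(1+C_d\,\varepsilon_k^{1/2-1/d}+o(1)\big)^2.$$
Since $kd\sigma^2\sim v_n$, Theorem 1 is established. □

*Proof of Corollary 3.* We have $nQ=n|\bar S|^2+kF_2(X)^2$, and $n|\bar S|^2$ has the law of $k\chi^2_d$. As $F_2$ is $1$-Lipschitz, it has Gaussian tails around its median, uniformly in $n$.

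If $d<2q$, Theorems 1 and 2 show that $F_2(X)\to0$ in probability, hence in $L^2$. If $d\geqslant2q$, Theorem 1 shows that the median of $F_2(X)^2$ is of order $n^{1-2q/d}\geqslant1$, and its mean is then of the same order. □
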